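\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\dv}{d_{\mathrm{v}}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Las}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FP}{\mathcal{P}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\nbr}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Local and Low-Degree Tightening in\\
LP Decoding of Random Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a random $(\dv,\dc)$-regular low-density parity-check code of length $n$,
with $3\le\dv<\dc$, be used on the binary-input Gaussian channel. Given the true
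log-likelihood ratios, the linear programming decoder has error exponent zero,
because of a pseudo-codeword of pseudo-weight $O(n^\beta)$, where
$\beta=2\log(\dv-1)/\log((\dv-1)(\dc-1))<1$. Thresholding the ratios restores a
positive exponent at high SNR, but forfeits the maximum-likelihood certificate.
Can one keep the true ratios and tighten the relaxation instead? We prove that,
with high probability, one pseudo-codeword of pseudo-weight $n^{\beta+o(1)}$
survives all redundant parity checks, all linear graphical realizations whose
constraint codes have $n^{o(1)}$ words, and all semidefinite moment constraints
on $n^{o(1)}$ parities at a time. Another one survives $o((\log n)^{1/3})$ levels
of the Lasserre hierarchy. At high SNR, either kind of tightening leaves the
block error probability at $\exp(-n^{\beta+o(1)})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

At high SNR, maximum-likelihood (ML) decoding of a typical regular low-density
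parity-check (LDPC) code fails with a probability that is exponentially small in
the block length. On the additive white Gaussian noise channel (AWGNC), the
linear programming (LP) decoder of~\cite{FWK} falls short of this. The cause is
a pseudo-codeword called the canonical completion~\cite{KV03,VK05}. Feldman,
Koetter, and Vontobel~\cite{FKV} found a remedy: for suitable expander codes,
exponential decay returns if the log-likelihood ratios (LLRs) are thresholded
before decoding.

This paper asks whether a better relaxation would make the remedy unnecessary.
We work in the following setting.
\begin{itemize}
\item The degrees $3\le\dv<\dc$ are fixed, and
\[
 a\triangleq\dv-1,\qquad b\triangleq\dc-1,\qquad D\triangleq ab,\qquad
 \beta\triangleq\frac{2\log a}{\log D}<1 .
\]
\item The Tanner graph is uniform among the simple $(\dv,\dc)$-regular graphs
with variable set $[n]$ and $m=n\dv/\dc$ checks. Its parity-check matrix is $\mH$
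and its code is $\C$. ``With high probability'' (w.h.p.) refers to this choice,
as $n\to\infty$.
\item A codeword $x$ is sent, and the normalized LLRs are
$\lambda_i=(-1)^{x_i}+Z_i$ with independent $Z_i\sim\mathcal N(0,\sigma^2)$.
Thresholding at $W\ge1$ replaces $\lambda_i$ by the nearest point of $[-W,W]$.
\item A \emph{relaxation} is a compact convex set $\Q\subseteq[0,1]^n$ containing
$\C$. Its decoder minimizes $\langle\lambda,\omega\rangle$ over $\omega\in\Q$, and
succeeds if $x$ is the unique minimizer. We write $P_{\Q}(n)$ for its block error
probability with the true LLRs.
\end{itemize}

Thresholding has a price. With the true LLRs, any codeword that the decoder
returns is provably the ML codeword, and this certificate is lost when the LLRs
are altered. Moreover, the canonical completion is built from one particular
Tanner graph, so it might be an artifact of the way the code is described. One
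can add redundant checks or apply lift-and-project methods, both proposed
in~\cite{FWK}. One can also merge checks~\cite{BG}, or introduce hidden state
variables~\cite{Forney}.

We show that, within the following limits, none of these changes the number
$\beta$. Any number of redundant checks of any weight may be added. So may any
number of hidden variables and linear constraint codes, as long as each
constraint code has $n^{o(1)}$ words. Alternatively, one may use
$o((\log n)^{1/3})$ levels of the Lasserre hierarchy, which allows semidefinite
programs of superpolynomial size. In both cases, w.h.p.\ the minimum
pseudo-weight remains $n^{\beta+o(1)}$, and at high SNR the block error
probability remains $\exp(-n^{\beta+o(1)})$. For long codes at high SNR, the basic
LP decoder with thresholding therefore beats all of these decoders.

Earlier limits on tightening concern other quantities. Bazzi and Audah~\cite{BA}
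proved that, under conditions on the Tanner graph, redundant checks do not move
the LP threshold of the binary symmetric channel. Ghazi and Lee~\cite{GL} proved
that linearly many Sherali--Adams rounds, and for certain degrees linearly many
Lasserre rounds, correct only a fraction $O(1/\dc)$ of errors. They allow many
more rounds than we do, but their fractional solutions have pseudo-weight
proportional to $n$. Neither result excludes a positive error exponent at high
SNR. Zumbr\"agel, Skachek, and Flanagan~\cite{ZSF} bounded the pseudo-weight for
all parity-check matrices of a code in terms of its dual distance. Their bound
is constant for dense random codes, but of order $n$ for LDPC codes.

Sec.~\ref{sec:relax} defines the relaxations, and Sec.~\ref{sec:tree} recasts the
canonical completion as a random tree. The main results are stated in
Sec.~\ref{sec:main} and proved in Secs.~\ref{sec:local}--\ref{sec:error}.

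\section{LP Decoding and Tighter Relaxations}
\label{sec:relax}

The basic LP decoder uses the fundamental polytope $\FP(\mH)$, the intersection
over all checks of the convex hull of the words satisfying that check. The
nonzero points of a relaxation will be called its pseudo-codewords. The AWGNC
pseudo-weight of such a point is
$w_{\mathrm p}(\omega)\triangleq\|\omega\|_1^2/\|\omega\|_2^2$. If the zero word is
sent, then
\begin{equation}\label{eq:pair}
 \Pr\big(\langle\lambda,\omega\rangle<0\big)
 =\Pr\Big(\mathcal N(0,1)>\sqrt{w_{\mathrm p}(\omega)}/\sigma\Big).
\end{equation}

We want relaxations that do not refer to any description of $\C$. Identify
subsets $A\subseteq[n]$ with vectors in $\F^n$, and let
$\chi_A(z)\triangleq(-1)^{\langle z,A\rangle}$. A \emph{parity} is a linear
functional on $\C$, that is, an element of $\Gamma\triangleq\F^n/\C^\perp$. We write
$\langle A\rangle$ for the class of $A$ and $\langle i\rangle$ for that of $\{i\}$.
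For $S\in\Gamma$, let $R(S)$ be the unique member $A$ of $S$ that minimizes
$\sum_{i\in A}(1+2^{-i})$. It has the least size in its class, and we put
$\|S\|\triangleq|R(S)|$. For a set $Y$ of checks, $\partial Y$ is the sum of the
corresponding rows of $\mH$.

\begin{definition}\label{def:relax}
Let $\varphi:\Gamma\to[-1,1]$ satisfy $\varphi(0)=1$. Call $\varphi$
\emph{positive on} $\X\subseteq\Gamma$ if the matrix
$(\varphi(S+S'))_{S,S'\in\X}$ is positive semidefinite. Associate with $\varphi$
the point $\omega_i=(1-\varphi(\langle i\rangle))/2$.
\begin{itemize}
\item The \emph{local relaxation} $\Q_N$ consists of the points of all $\varphi$
that are positive on every set of at most $N$ parities.
\item The \emph{Lasserre relaxation} $\Las_r$ consists of the points of all
$\varphi$ that are positive on $\{S:\|S\|\le r\}$. \hfill$\square$
\end{itemize}
\end{definition}

The set $\Las_r$ is level $r$ of the hierarchy of~\cite{Lasserre}, with all parity
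relations of the code built in. The parities in $\Q_N$ may involve arbitrarily
many bits. For $x\in\C$, the function $\varphi_x(\langle A\rangle)=\chi_A(x)$ is
positive on $\Gamma$, and multiplying by it preserves positivity. Hence both sets
contain $\C$ and, like $\FP(\mH)$, look the same from every codeword.

A \emph{linear realization} of $\C$ consists of hidden bits and of linear
constraint codes on subsets of the visible and hidden bits, such that the valid
configurations project onto $\C$. Its LP relaxation asks for a probability
distribution on each constraint code, with consistent marginals on shared bits.

\begin{proposition}\label{prop:contain}
The set $\Q_N$ lies in the LP relaxation of every linear realization whose
constraint codes have at most $N$ words each. Moreover, $\Q_4\subseteq\FP(\mH')$
for every parity-check matrix $\mH'$ of $\C$, and $\Las_{\dc}\subseteq\FP(\mH)$.
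\end{proposition}

\begin{IEEEproof}
If $V\subseteq\Gamma$ is a subspace, the eigenvalues of
$(\varphi(S+S'))_{S,S'\in V}$ are the Fourier coefficients of $\varphi|_V$. So
positivity on $V$ says that $\varphi|_V$ is an average of the functions
$\varphi_x|_V$, $x\in\C$.

Given a realization, extend each codeword to a valid configuration by a linear
map. Every hidden bit then becomes a parity. The bits of one constraint span a
subspace with at most $N$ elements, so $\varphi$ yields a distribution on that
constraint code. Its marginals are determined by $\varphi$ and hence are
consistent.

A check of any weight is realized by a chain of checks of weight at most three,
with the partial sums as hidden bits. Consistent distributions along a chain glue
to a joint distribution, which gives the second claim. For the third, take $V$ to
be spanned by the bits of one check of $\mH$.
\end{IEEEproof}

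The same argument shows that $\Q_N$ satisfies the Sherali--Adams
constraints~\cite{SA} on all sets of at most $\log_2N$ bits.

\section{The Canonical Completion as a Random Tree}
\label{sec:tree}

The canonical completion gives the value $b^{-t}$, up to scaling, to the
variables at distance $2t$ from a root. Its pseudo-weight is
$O(n^\beta)$~\cite{KV03,VK05}. To carry it into a tighter relaxation we need joint
statistics of the bits. We take them from the random minimal tree codewords used
in~\cite{Wiberg,KV06,ADS}.

Fix $0<\eps<1/10$ and put
\[
 T\triangleq\lfloor(1-\eps)\log_Dn\rfloor,\qquad
 q\triangleq n^{\beta/2-1+2\eps},\qquad p\triangleq qn^{\eps}.
\]
Constants may depend on $\dv$, $\dc$, and $\eps$, and $n$ is always taken large.
A \emph{walk} always means a non-backtracking walk in the Tanner graph.

\begin{proposition}\label{prop:graph}
For every $\eta>0$ there are $\alpha>0$ and $M=(\log n)^{O(1)}$ such that
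w.h.p.\ the following hold.
\begin{itemize}
\item[(i)] Every subgraph with $v\le\alpha n$ nodes has at most $(1+\eta)v$ edges.
\item[(ii)] Every word of $\C^\perp$ of weight $k\le\alpha n$ equals $\partial Y$ for
some $Y$ with $|Y|\le k$.
\item[(iii)] Any two nodes are joined by at most $M$ walks of length at most
$2T+1$. The ball of radius $\frac14\log_Dn$ around variable $1$ is a tree.
\hfill$\square$
\end{itemize}
\end{proposition}

The proof is in the Appendix. From now on we assume these properties. Only
finitely many values of $\eta$ will be used.

\begin{definition}\label{def:tree}
Let $U$ be a set of checks. The \emph{tree grown from $i$ within $U$} is the
following random labeled tree. Its root is a variable node labeled $i$. A
variable node labeled $j$ has one child for each check of $U$ adjacent to $j$,
other than the label of its parent. A check node has one child, whose label is
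chosen independently and uniformly among the $b$ other variables of that check.
For a finite labeled tree $\tau$, let $\#_A(\tau)$ count the variable nodes with
labels in $A$, and define $z(\tau)\in\F^n$ by
$z(\tau)_j=\#_{\{j\}}(\tau)\bmod2$. \hfill$\square$
\end{definition}

We identify the nodes of this tree with walks from $i$. A given walk of length
$2t$ whose checks lie in $U$ is present with probability $b^{-t}$.

Let $\tau^\ast$ be the tree grown from variable $1$ within the set of all checks
and cut at depth $2T$. Put $z^\ast\triangleq z(\tau^\ast)$ and
$\pi(A)\triangleq\Pr(\langle z^\ast,A\rangle=1)$.

\begin{proposition}\label{prop:root}
We have $\sum_i\pi(\{i\})\le3n^{\beta/2}$ and $\pi(\{1\})=1-o(1)$. For each check
there are at most $M$ walks of length $2T$ such that $z^\ast$ violates the check
only if $\tau^\ast$ contains one of them, and $Mb^{-T}\le q$. Consequently,
\begin{equation}\label{eq:gauge}
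 |\pi(A)-\pi(A')|\le q\,|A+A'|
 \qquad\text{if } A+A'\in\C^\perp\text{ and }|A+A'|\le\alpha n .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The tree has $1+\dv(a^T-1)/(a-1)\le3a^T\le3n^{\beta/2}$ variable nodes. By
Prop.~\ref{prop:graph}(iii), the expected number of non-root nodes labeled $1$ is
at most $Mb^{-\Omega(\log n)}=o(1)$.

Given a check $j$, consider the variable nodes whose labels are adjacent to $j$.
The check nodes labeled $j$ match them in pairs. A node is left unmatched only if
it has depth $2T$ and its walk extends to a walk of length $2T+1$ ending in $j$.
There are at most $M$ such walks, and
$b^{-T}=a^TD^{-T}\le Dn^{\beta/2-1+\eps}$. Thus each check is violated with
probability at most $q$, and \eqref{eq:gauge} follows from
Prop.~\ref{prop:graph}(ii).
\end{IEEEproof}

\section{Tightening versus Thresholding}
\label{sec:main}

The word $z^\ast$ has low weight and violates any given check only rarely. Our
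main result says that its statistics can be repaired, so that they satisfy the
constraints of Def.~\ref{def:relax} exactly, at almost no cost in weight.

\begin{theorem}\label{th:main}
Fix $3\le\dv<\dc$ and $\eps>0$. There is a $c>0$ such that w.h.p.\ each of the
following sets contains a point $\omega$ with $\omega_1\ge1/3$ and
$\|\omega\|_1\le n^{\beta/2+\eps}$:
\begin{itemize}
\item[(a)] the local relaxation $\Q_N$ with $N=\lfloor n^c\rfloor$;
\item[(b)] the Lasserre relaxation $\Las_r$ with
$r=\lfloor c(\log n)^{1/3}\rfloor$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See Secs.~\ref{sec:local} and~\ref{sec:lasserre}. Since $\eps$ is arbitrary, it is
enough to obtain $n^{\beta/2+5\eps}$ there.
\end{IEEEproof}

The exponent is the best possible, and it determines the decay of the block
error probability.

\begin{theorem}\label{th:error}
Fix $3\le\dv<\dc$, $\eps>0$, $\sigma>0$, and $W\ge1$. Let $N=n^{o(1)}$ and
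$r=o((\log n)^{1/3})$. Then w.h.p.\ the following hold.
\begin{itemize}
\item[(a)] Every relaxation $\Q$ that contains $\Q_N$ or $\Las_r$ has a
pseudo-codeword of pseudo-weight at most $n^{\beta+\eps}$, and
$P_{\Q}(n)\ge\exp(-n^{\beta+\eps})$.
\item[(b)] In every relaxation $\Q\subseteq\FP(\mH)$, all pseudo-weights are at least
$n^{\beta-\eps}$. If $\sigma<\sigma_0(\dv,\dc)$, then
$P_{\Q}(n)\le\exp(-n^{\beta-\eps})$.
\item[(c)] If $\sigma<\sigma_1(\dv,\dc,W)$, the decoder for $\FP(\mH)$ with LLRs
thresholded at $W$ has block error probability $\exp(-\Omega(n))$.
\end{itemize}
Here $\sigma_0$ and $\sigma_1$ are positive constants.
\end{theorem}

\begin{IEEEproof}
See Sec.~\ref{sec:error}.
\end{IEEEproof}

The substance of Th.~\ref{th:error} is part~(a). Parts (b) and (c) come from a
short expansion argument and complete the comparison. Part~(c) is due
to~\cite{FKV} for large degrees, and a bound like~(b), with $\beta/4$ in place of
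$\beta$, was proved in~\cite{KV06} for codes of large girth.

For example, for the $(3,6)$ ensemble we have $\beta=0.602\ldots$, and w.h.p.\ no
parity-check matrix of the code has minimum pseudo-weight above $n^{0.603}$. In
general, at high SNR, part~(c) shows that the transmitted word can be
\emph{found} with exponentially small failure probability. Part~(a) shows that
these relaxations cannot \emph{certify} it as the ML codeword that reliably.

The two parts of Th.~\ref{th:main} use different pseudo-codewords, and we make no
claim about $\Q_N\cap\Las_r$. Nor do we treat arbitrary linear or semidefinite
programs of polynomial size.

\section{Proof of Theorem~\ref{th:main}(a)}
\label{sec:local}

By~\eqref{eq:gauge}, the inconsistency of $\pi$ on a parity grows with the size of
the parity. We will cover it with a background noise whose effect grows at the
same rate. This noise is itself only approximately consistent, and we remove the
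remaining error by averaging over all scales. The link between hierarchies and
local metric embeddings comes from~\cite{CMM}, and the average over scales is a
form of Schoenberg's integral~\cite{Schoenberg}.

\subsection{Walks in small subgraphs}

\begin{proposition}\label{prop:walks}
There are constants $\alpha_1>0$, $\gamma<1$, and $K$ with the following property.
Let $\mathsf F$ be a subgraph with at most $\alpha_1n$ nodes, let $X$ be a set of
its variables, and let $w_t(X)$ count the walks of length $2t$ in $\mathsf F$ with
both ends in $X$. Then $b^{-t}w_t(X)\le K\gamma^t|X|$ for all $t\ge0$.
\end{proposition}

\begin{IEEEproof}
Let $\mathbf A_k$ be the matrix counting walks of length $k$ in $\mathsf F$. For
small $u$ one has $\sum_ku^k\mathbf A_k=(1-u^2)\mathbf B(u)^{-1}$~\cite{ST}, where
$\mathbf B(u)$ is the symmetric matrix with
\[
 f^{\mathsf T}\mathbf B(u)f=(1-u^2)\sum_gf_g^2
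 +\sum_{\text{edges }gh}\big(u^2f_g^2+u^2f_h^2-2uf_gf_h\big).
\]
Since $a<b$, we can fix $\xi$ with $1/b<\xi<1/\sqrt D$. We bound $\mathbf B(u)$ from
below for $0\le u\le\sqrt\xi$ by orienting the edges, as in~\cite{Hayes}.

Let $y_{\mathrm v}=1-\zeta\sqrt a$ and $y_{\mathrm c}=1-\zeta\sqrt b$, with $\zeta>0$
so small that $\xi\sqrt D<y_{\mathrm c}$ and $\xi<y_{\mathrm v}y_{\mathrm c}$. Write
$y_g$ for $y_{\mathrm v}$ or $y_{\mathrm c}$ according to the type of the node $g$.
The term of an edge $gh$ is at least
\begin{equation}\label{eq:edge}
 (u^2-y_g)f_g^2-u^2(1/y_g-1)f_h^2 ,
\end{equation}
and likewise with $g$ and $h$ exchanged. By Prop.~\ref{prop:graph}(i) and the
max-flow min-cut theorem, each edge can split a unit mass between its ends so
that every node $g$ receives a total $o_g\le1+\eta$. Average the two versions
of~\eqref{eq:edge} with these masses. For a variable $g$, the resulting
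coefficient of $f_g^2$ is at least
\[
 1-u^2+o_g(u^2-y_{\mathrm v})-(\dv-o_g)\,u^2(1/y_{\mathrm c}-1).
\]
As a function of $o_g$ this has slope $u^2/y_{\mathrm c}-y_{\mathrm v}\in[-1,0]$. At
$o_g=1$ it equals $\zeta\sqrt a\,(1-u^2\sqrt D/y_{\mathrm c})$, which is positive
uniformly in $u$. The computation for checks is symmetric. So for small $\eta$ we
have $\mathbf B(u)\succeq K^{-1}\mathbf I$ on $[0,\sqrt\xi]$, for some constant $K$.

The series $\sum_ku^k\,1_X^{\mathsf T}\mathbf A_k1_X$ has nonnegative coefficients and
represents a rational function without poles in $[0,\sqrt\xi]$. By Pringsheim's
theorem it converges at $\sqrt\xi$. Hence $\xi^tw_t(X)\le K|X|$, and we take
$\gamma=1/(b\xi)$.
\end{IEEEproof}

\subsection{The background noise}

Let $L\triangleq\lfloor(\beta/4)\log_Dn\rfloor$. Let $\tau_i^L$ be the tree grown
from $i$ within all checks and cut at depth $2L$. Put $g(k)=1/k$ for odd $k$ and
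$g(k)=0$ for even $k$, and define
\[
 \psi_0(A)\triangleq\sum_{i\in A}\E\,g\big(\#_A(\tau_i^L)\big)\ \le\ |A| .
\]

\begin{proposition}\label{prop:noise}
There are constants $c_1>0$ and $0<c_2\le1$ such that the following hold.
\begin{itemize}
\item[(a)] Let $X$ be a set of variables and $Y$ a set of checks with
$|X|+|Y|\le n^{1-\beta/3}$. There is a finite measure $\nu$ on $\F^n$, supported on
words that satisfy all checks in $Y$, with
\[
 \big|\nu\{z:\langle z,A\rangle=1\}-\psi_0(A)\big|\le n^{-c_1}|A|
 \qquad\text{for all }A\subseteq X .
\]
\item[(b)] If $\|S\|\le n^{1-\beta/3}$, then $\psi_0(R(S))\ge c_2\|S\|$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
(a) Let $U$ consist of $Y$ and all checks within distance $2L$ of $X$. Let
$\mathsf F$ be the subgraph formed by $U$ and its neighbors. It has
$O(D^Ln^{1-\beta/3})=o(n)$ nodes, so Prop.~\ref{prop:walks} applies. In particular,
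for each variable $i$ of $\mathsf F$, the tree $\tau_i$ grown from $i$ within $U$ has
finite expected size.

Call a finite outcome of some $\tau_i$, with its root forgotten, a \emph{$U$-tree}.
In a $U$-tree every check node has two neighbors with distinct labels, and every
variable node has exactly one neighbor for each adjacent check of $U$. Give a
$U$-tree with $k$ check nodes the weight $\mathrm{wt}(\tau)=b^{-k}$. If it is rooted
at any variable node, with label $i$ say, it becomes an outcome of $\tau_i$ of
probability $b^{-k}$. Different roots give different outcomes. Indeed, a
label-preserving automorphism fixes a central node, and it is then the identity
because the neighbors of each node have distinct labels. Therefore, for every
set $Z$ of variables of $\mathsf F$ and every function $h\ge0$ on $U$-trees,
\begin{equation}\label{eq:transport}
 \sum_\tau\mathrm{wt}(\tau)\,\#_Z(\tau)\,h(\tau)=\sum_{i\in Z}\E\,h(\tau_i).
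\end{equation}
In particular the total weight is finite. Let $\nu$ be the image of $\mathrm{wt}$
under $\tau\mapsto z(\tau)$. By the matching argument of Prop.~\ref{prop:root},
$z(\tau)$ satisfies all checks in $U$. By~\eqref{eq:transport},
\[
 \nu\{z:\langle z,A\rangle=1\}=\sum_{i\in A}\E\,g\big(\#_A(\tau_i)\big).
\]
For $i\in A$, the tree $\tau_i$ cut at depth $2L$ is distributed as $\tau_i^L$. So
the last sum differs from $\psi_0(A)$ by at most
$\sum_{t>L}b^{-t}w_t(A)=O(\gamma^L)|A|$, which proves~(a).

(b) Use this construction with $X=A=R(S)$ and $Y=\emptyset$. Let $y_i=-1$ for
$i\in A$ and $y_i=1$ otherwise. For $j\in U$ and $i\in\nbr(j)$, where $\nbr$ denotes
the set of neighbors, let $u_{ij}$ be the mean of $(-1)^{\#_A}$ over $\tau_i$ with
the root's branch through $j$ removed. Put
$v_{ji}=b^{-1}\sum_{i'\in\nbr(j)\setminus\{i\}}u_{i'j}$. All these numbers lie in
$[-1,1]$, and by independence of the branches
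\[
 m_i\triangleq\E(-1)^{\#_A(\tau_i)}=y_i\prod_{j'\in U\cap\nbr(i)}v_{j'i}
 =u_{ij}v_{ji}.
\]
Let $Z$ be the set of variables of $\mathsf F$ with $m_i\le1-1/b$. Let $Y^-$ be the
set of checks $j\in U$ at which all $\dc$ numbers $u_{i'j}$ are negative.

Suppose that $i\notin Z$ and $j\in U\cap\nbr(i)$. Then $|v_{ji}|>1-1/b$, so all $b$
terms of $v_{ji}$ have the sign of $v_{ji}$. So does $u_{ij}$, because $m_i>0$.
Hence $v_{ji}<0$ exactly when $j\in Y^-$, and the product formula shows that
$i\in A$ exactly when $i\in\partial Y^-$. Thus $A+\partial Y^-\subseteq Z$, and so
$|Z|\ge\|S\|$.

For $i\in Z$, the count $\#_A(\tau_i)$ is odd with probability at least $1/(2b)$.
By~\eqref{eq:transport} and Prop.~\ref{prop:walks},
\[
 \sum_{\tau:\ \#_A(\tau)\text{ odd}}\mathrm{wt}(\tau)\#_Z(\tau)\ge\frac{|Z|}{2b},
 \qquad
 \sum_\tau\mathrm{wt}(\tau)\#_Z(\tau)^2=\sum_{t\ge0}b^{-t}w_t(Z)
 \le\frac{K|Z|}{1-\gamma}.
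\]
The Cauchy--Schwarz inequality gives
$\nu\{z:\langle z,A\rangle=1\}\ge(1-\gamma)\|S\|/(4b^2K)$. Now apply~(a).
\end{IEEEproof}

\subsection{Combining the tree and the noise}

Define
\[
 \rho(S)\triangleq\min_{A\in S}\big(\pi(A)+p|A|\big).
\]
Since $\pi$ is subadditive and $\rho(S)\ge p\|S\|$, the function $\rho(S+S')$ is a
metric on $\Gamma$. A \emph{cut semimetric} on a finite set is a function $d(x,y)$
equal to the mass of the bipartitions separating $x$ from $y$, under some finite
measure on bipartitions.

\begin{proposition}\label{prop:approx}
There is a function $\psi$ on $\Gamma$ with $\psi(0)=0$, $\psi\ge c_2\rho$, and
$|\psi(S)-\psi(S')|\le4\rho(S+S')$, and a number $\delta=n^{-\Omega(1)}$, such that
the following holds. Every set of at most $n^{\beta/13}$ parities with diameter at
most $\Delta\le1/2$ carries a cut semimetric $d$ with
$|d(S,S')-\psi(S+S')|\le\delta\Delta$.
\end{proposition}

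\begin{IEEEproof}
For $\rho(S)\le1$ let $\psi_1(S)\triangleq\pi(R(S))+p\,\psi_0(R(S))$.
Prop.~\ref{prop:noise}(b) gives $\psi_1\ge c_2\rho$. If $A$ attains $\rho(S)$,
then~\eqref{eq:gauge} gives $\pi(R(S))\le\pi(A)+2q|A|\le\rho(S)$. Hence
$\psi_1\le2\rho$.

Take at most $n^{\beta/13}$ parities $S_1,S_2,\ldots$ with diameter at most
$\Delta\le1$. The sets $A_{kl}=R(S_k+S_l)$ have size at most $\Delta/p$. By
Prop.~\ref{prop:graph}(ii), $A_{kl}+A_{k1}+A_{l1}=\partial Y_{kl}$ with
$|Y_{kl}|\le3\Delta/p$. Since $1/p\le n^{1-\beta/2}$, Prop.~\ref{prop:noise}(a)
applies to $X=\bigcup A_{kl}$ and $Y=\bigcup Y_{kl}$. With the resulting $\nu$, put
\[
 d(S_k,S_l)\triangleq\pi(A_{k1}+A_{l1})
 +p\,\nu\{z:\langle z,A_{k1}+A_{l1}\rangle=1\}.
\]
This is a cut semimetric, since each word $z$ splits the indices $k$ according to
$\langle z,A_{k1}\rangle$. Replacing $A_{k1}+A_{l1}$ by $A_{kl}$ leaves the second
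term unchanged and changes the first by at most $3q\Delta/p$. So
\begin{equation}\label{eq:approx}
 |d(S_k,S_l)-\psi_1(S_k+S_l)|\le\delta_0\Delta,\qquad
 \delta_0\triangleq3n^{-\eps}+n^{-c_1}.
\end{equation}

Now define, on all of $\Gamma$,
\[
 \psi(S)\triangleq\min_{S':\,\rho(S')\le1}\big(\psi_1(S')+4\rho(S+S')\big).
\]
The first three properties are immediate. Let $\rho(S)\le1/2$. Clearly
$\psi(S)\le\psi_1(S)$. If $\rho(S+S')>\rho(S)$, the expression being minimized is at
least $\psi_1(S)$. Otherwise $\{0,S,S'\}$ has diameter at most $2\rho(S)$, and
\eqref{eq:approx} with the triangle inequality for $d$ gives
\[
 \psi_1(S)\le\psi_1(S')+2\rho(S+S')+6\delta_0\rho(S).
\]
Thus $0\le\psi_1(S)-\psi(S)\le6\delta_0\rho(S)$, and we take $\delta=7\delta_0$.
\end{IEEEproof}

\subsection{From approximate to exact positivity}

Let $N=\lfloor n^c\rfloor$, where $c<\min(\beta/13,\eps/3)$ is a small positive
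constant. Let $s_0\triangleq1/(2N^2)$ and
\begin{equation}\label{eq:phi}
 \varphi(S)\triangleq\frac{1-\eps}{s_0^{1-\eps}}
 \int_0^{s_0}e^{-\psi(S)/s}\,s^{-\eps}\,ds .
\end{equation}
Then $\varphi(0)=1$ and $0\le\varphi\le1$.

\begin{proposition}\label{prop:exact}
If $c$ is small enough, $\varphi$ is positive on every set $\X$ of at most $N$
parities.
\end{proposition}

\begin{IEEEproof}
Take a minimum spanning tree of $(\X,\rho)$ and a point $S_0\in\X$. For a tree edge
$e=SS'$, let $v_e=1_S-1_{S'}\in\mathbb R^{\X}$ and $\ell_e=\min(\rho(S+S'),Ns_0)$.
Add an index $e=0$ with $v_0=1_{S_0}$ and $\ell_0=Ns_0$. The vectors $v_e$ form a
basis. Fix $f=\sum_ef_ev_e$ and put
\[
 B\triangleq\max_ef_e^2\ell_e^{1-\eps}.
\]
For $0<s<s_0$, let $\mathbf K_s$ be the matrix $(e^{-\psi(S+S')/s})$ on $\X$. Call $e$
\emph{long} if $\ell_e>Ns$ and \emph{short} if $\ell_e\le\delta_1s$, where
$\delta_1\triangleq\max(\delta N^2,e^{-c_2N})<1$. The index $0$ is always long.

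Deleting the long edges splits $\X$ into components of diameter at most
$N^2s\le1/2$. Since the tree is a minimum one, points of different components are
more than $Ns$ apart. Let $\mathbf K'_s$ equal $e^{-d/s}$ within each component,
with $d$ from Prop.~\ref{prop:approx}, and $0$ between components. The entries of
$\mathbf K_s-\mathbf K'_s$ are at most $\delta_1$ in absolute value.

In each component, draw bipartitions from a Poisson process whose intensity is
$1/s$ times the measure defining $d$. They cut $\X$ into at most $N$ cells, and
$\mathbf K'_s(S,S')$ is the probability that $S$ and $S'$ share a cell. Let $f'$ be
the sum of $f_ev_e$ over the indices that are not short. Then
\[
 f'^{\mathsf T}\mathbf K'_sf'
 =\E\sum_{\text{cells}}\Big(\sum_{S\in\text{cell}}f'(S)\Big)^2 .
\]
If $e\neq0$ is long, the side of $e$ that does not contain $S_0$ is a union of
cells, and $f'$ sums to $\pm f_e$ on it. On all of $\X$, the vector $f'$ sums to
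$f_0$. By the Cauchy--Schwarz inequality,
$f'^{\mathsf T}\mathbf K'_sf'\ge f_e^2/N$ for every long $e$.

If neither $e$ nor $e'$ is short, then
$|v_e^{\mathsf T}(\mathbf K_s-\mathbf K'_s)v_{e'}|\le4\delta_1$. If $e$ is short, the
Lipschitz property of $\psi$ gives $|v_e^{\mathsf T}\mathbf K_sv_{e'}|\le8\ell_e/s$.
Altogether,
\begin{equation}\label{eq:scale}
 f^{\mathsf T}\mathbf K_sf\ \ge\ \frac1N\max_{e\text{ long}}f_e^2
 -8\sum_{e,e'}|f_ef_{e'}|\min\Big(\delta_1,\frac{\min(\ell_e,\ell_{e'})}s\Big).
\end{equation}
We integrate~\eqref{eq:scale} against $s^{-\eps}ds$. The index attaining $B$ is long
for all $s<\ell_e/N$, so the first term contributes at least $B/N^2$. For the
second term, use
\begin{equation}\label{eq:int}
 \int_0^\infty\min(\theta,\ell/s)\,s^{-\eps}\,ds
 =\frac{\theta^\eps\ell^{1-\eps}}{\eps(1-\eps)}
\end{equation}
and $|f_ef_{e'}|\min(\ell_e,\ell_{e'})^{1-\eps}\le B$. We obtain
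\[
 \int_0^{s_0}f^{\mathsf T}\mathbf K_sf\;s^{-\eps}\,ds
 \ \ge\ B\Big(\frac1{N^2}-\frac{8N^2\delta_1^\eps}{\eps(1-\eps)}\Big).
\]
The number $\delta=n^{-\Omega(1)}$ does not depend on $c$. So the right-hand side is
nonnegative for small $c$ and large $n$.
\end{IEEEproof}

It remains to bound the point $\omega\in\Q_N$ of this $\varphi$. A set
$A\in\langle1\rangle$ either has $p|A|\ge1/2$ or, by Prop.~\ref{prop:root}, has
$\pi(A)=1-o(1)$. Hence $\rho(\langle1\rangle)\ge1/2$, so that
$\varphi(\langle1\rangle)\le e^{-c_2N^2}$ and $\omega_1\ge1/3$. Next,
$\psi(\langle i\rangle)\le4(\pi(\{i\})+p)$, and~\eqref{eq:int} with $\theta=1$ gives
\[
 2\omega_i\le\frac1\eps\Big(\frac{\psi(\langle i\rangle)}{s_0}\Big)^{1-\eps}
 \le\frac{8N^2}{\eps}\,p^{-\eps}\big(\pi(\{i\})+p\big).
\]
Summing over $i$ yields
$\|\omega\|_1=O\big(N^2n^\eps(n^{\beta/2}+np)\big)\le n^{\beta/2+5\eps}$. This
proves Th.~\ref{th:main}(a).

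\section{Proof of Theorem~\ref{th:main}(b)}
\label{sec:lasserre}

Now there is a single moment matrix, of order $n^{\Theta(r)}$, and entrywise
estimates are too weak. For a distribution $P$ on $\F^n$ let
\[
 \varphi_P(S)\triangleq\E_P\,\chi_{R(S)} .
\]
As in~\cite{Grigoriev,Schoenebeck}, working with classes of sets enforces the
parity constraints, and only positivity is in question. We will mix the law of
$z^\ast$ with a small amount of a distribution whose moment matrix is strictly
positive. Mixing with noise to restore feasibility is a known
device~\cite{RS}. The point here is that a weight as small as $p$ suffices.

Call $A$ \emph{reduced} if $A=R(\langle A\rangle)$. Subsets of reduced sets are
reduced, since a cheaper replacement for a subset would give one for the whole
set. Identify a vector indexed by $\{S:\|S\|\le r\}$ with the polynomial
$f=\sum_Af_A\chi_A$, where $A$ runs over the reduced sets of size at most $r$. We
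must find $P$ for which the form
\[
 \mathcal M_P(f)\triangleq\sum_{A,A'}f_Af_{A'}\,\E_P\,\chi_{R(\langle A+A'\rangle)}
\]
is nonnegative.

\subsection{The moment matrix has only local defects}

Let $A,A'$ be reduced and of size at most $r$. Link two points of $A\cup A'$ if
their distance is at most $16r$, and call the connected classes \emph{clusters}.
We claim that $R(\langle A+A'\rangle)$ is the disjoint union, over the clusters
$G$, of the sets $R(\langle(A+A')\cap G\rangle)$, each of which lies within
distance $8r$ of its cluster.

By Prop.~\ref{prop:graph}(ii), $R(\langle A+A'\rangle)=A+A'+\partial Y$ with
$|Y|\le4r$. Take a smallest such $Y$ and split it into components, two checks
being linked if they share a variable. The components $Y'$ have disjoint nonempty
sums $\partial Y'$. Each $\partial Y'$ meets $A+A'$, since otherwise it would be a
subset of a reduced set, although it is equivalent to $\emptyset$. All neighbors of
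$Y'$ are then within distance $8r$ of a point of $A+A'$. Assign $Y'$ to the cluster
of that point, and let $Y_G$ be the union of the components assigned to $G$. The
sets $((A+A')\cap G)+\partial Y_G$ are disjoint and have union
$R(\langle A+A'\rangle)$. They are therefore reduced, which proves the claim.

Call $(J,J')$ a \emph{defect pair} if $J$ and $J'$ are nonempty reduced sets of size
at most $r$ and every cluster of $J\cup J'$ meets both. For such a pair let $V$ be
the set of variables within distance $16r$ of $J\cup J'$, and put
\[
 \Delta_{J,J'}\triangleq\prod_{\text{clusters }G}
 \big(\chi_{R(\langle(J+J')\cap G\rangle)}-\chi_{(J+J')\cap G}\big),
 \qquad
 f_{J,V}\triangleq\sum_{A:\,A\cap V=J}f_A\chi_{A\setminus J}.
\]
By the claim, $\chi_{R(\langle A+A'\rangle)}$ is a product over clusters. Write each
factor as $\chi_{(A+A')\cap G}$ plus a difference, and expand. The difference
vanishes if $G$ misses $A$ or $A'$. A nonempty choice of the other clusters is the
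same as a defect pair with $A\cap V=J$ and $A'\cap V=J'$. Hence
\begin{equation}\label{eq:defect}
 \mathcal M_P(f)=\E_Pf^2+\sum_{(J,J')}\E_P\big[\Delta_{J,J'}\,f_{J,V}\,f_{J',V}\big].
\end{equation}

Let $\nabla_If\triangleq\sum_{A\supseteq I}f_A\chi_{A\setminus I}$. By
inclusion--exclusion,
$f_{J,V}=\sum_{J\subseteq I\subseteq V}(-1)^{|I\setminus J|}\chi_{I\setminus J}\nabla_If$.
Let $\mathcal I(J,J')$ be the family of sets $I\subseteq V$ of size at most $r$ that
contain $J$ or $J'$. A ball of radius $16r$ has $e^{O(r)}$ nodes, so this family has
$e^{O(r^2)}$ members. A given $J$ lies in $e^{O(r^2)}$ defect pairs, because
$J\cup J'$ arises from $J$ by adding at most $r$ points, each within distance $16r$
of an earlier one. So there is a $K_r=e^{O(r^2)}$ such that every $I$ belongs to at
most $K_r$ of the families $\mathcal I(J,J')$ and, pointwise,
\begin{equation}\label{eq:pointwise}
 |f_{J,V}f_{J',V}|\le K_r\sum_{I\in\mathcal I(J,J')}(\nabla_If)^2 .
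\end{equation}

\subsection{A strictly positive background}

Let $P_t$ have independent bits with $\E\chi_{\{i\}}=t$. The function
$h_I(t)\triangleq\E_{P_t}\nabla_If$ is a polynomial of degree at most $r$, and
\begin{equation}\label{eq:taylor}
 f=\sum_Ih_I(t)\prod_{i\in I}(\chi_{\{i\}}-t).
\end{equation}
Define $\|f\|_\ast^2\triangleq\sum_Ih_I(1)^2$, and use the same definition for any
polynomial of degree at most $r$ on $\F^n$. Then
\begin{equation}\label{eq:grad}
 \sum_I\|\nabla_If\|_\ast^2\le2^r\|f\|_\ast^2 .
\end{equation}

For $0\le t\le1/2$, orthogonality in~\eqref{eq:taylor} gives
\[
 \E_{P_t}f^2\ge(3/4)^r\sum_Ih_I(t)^2,\qquad
 \sum_I\E_{P_t}(\nabla_If)^2\le2^r\sum_Ih_I(t)^2 .
\]
Under $P_t$, the factors of $\Delta_{J,J'}$ are independent of each other and of
$f_{J,V}f_{J',V}$. The factor of a cluster $G$ is zero if $J\cap G=J'\cap G$.
Otherwise these two reduced sets are inequivalent, so the factor has mean
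$t^k-t^{k'}$ with $k,k'\ge1$. Thus $|\E_{P_t}\Delta_{J,J'}|\le t$. By
\eqref{eq:defect} and~\eqref{eq:pointwise},
\[
 \mathcal M_{P_t}(f)\ge\tfrac12(3/4)^r\sum_Ih_I(t)^2
 \qquad\text{for }0\le t\le t_0\triangleq\frac{(3/8)^r}{2K_r^2}.
\]
Let $\bar P$ be the average of $P_t$ over the points $t_k=kt_0/r$, $0\le k\le r$.
Lagrange interpolation gives $|h_I(1)|\le(r/t_0)^r\sum_k|h_I(t_k)|$. Therefore
\begin{equation}\label{eq:back}
 \mathcal M_{\bar P}(f)\ge e^{-O(r^3)}\|f\|_\ast^2 .
\end{equation}

\subsection{The defects of the random tree}

\begin{proposition}\label{prop:moment}
Let $1\le r\le\log n$. For every check $j$ and every polynomial $g$ of degree at
most $r$,
\[
 \E\big[\mathbf 1\{z^\ast\text{ violates }j\}\,g(z^\ast)^2\big]
 \le q\,(\log n)^{O(r)}\|g\|_\ast^2 .
\]
\end{proposition}

\begin{IEEEproof}
By Prop.~\ref{prop:root}, it suffices to condition on $\tau^\ast$ containing a given
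walk of length $2T$ and to prove $\E g(z^\ast)^2\le(\log n)^{O(r)}\|g\|_\ast^2$.
By~\eqref{eq:taylor} at $t=1$, we have
$g(z)=\sum_Ig_I(-2)^{|I|}\prod_{i\in I}z_i$ with $\sum_Ig_I^2=\|g\|_\ast^2$.

A \emph{lift} $\tilde I$ of $I$ consists of one walk of length at most $2T$ from
variable $1$ to each $i\in I$. Each $I$ has at most $M^r$ lifts, and
\[
 |g(z^\ast)|\le2^r\sum_{\tilde I}|g_I|\,\mathbf 1\{\tilde I\subseteq\tau^\ast\}.
\]
So $\E g(z^\ast)^2$ is at most $(4M)^r\|g\|_\ast^2$ times the Frobenius norm of the
matrix $\big(\Pr(\tilde I\cup\tilde I'\subseteq\tau^\ast)\big)$. The square of this
norm is at most $\E(1+\Xi)^{2r}$, where $\Xi$ is the number of variable nodes (as
walks) common to two independent conditioned copies of $\tau^\ast$.

The common nodes are the $T+1$ on the given walk, together with at most $\dv(T+1)$
truncated Galton--Watson trees with offspring law $\mathrm{Binomial}(a,1/b)$.
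Since $a<b$, the size of each such tree has an exponential tail. Hence
$\E(1+\Xi)^{2r}\le(O(rT))^{2r}$, and the claim follows.
\end{IEEEproof}

Let $P^\ast$ be the law of $z^\ast$. We have $|\Delta_{J,J'}|\le2^r$. Also, the two sets
in any one factor of $\Delta_{J,J'}$ differ by a sum of at most $4r$ checks, so the
factor vanishes unless one of these checks is violated. Combining
\eqref{eq:defect}, \eqref{eq:pointwise}, Prop.~\ref{prop:moment},
and~\eqref{eq:grad}, we get
\[
 \mathcal M_{P^\ast}(f)\ge-q\,e^{O(r^2)}(\log n)^{O(r)}\|f\|_\ast^2 .
\]
Now take $P=(1-p)P^\ast+p\bar P$. We have $p/q=n^\eps$, and
$e^{O(r^3)}(\log n)^{O(r)}\le n^\eps$ for $r=\lfloor c(\log n)^{1/3}\rfloor$ with $c$
small. So~\eqref{eq:back} gives $\mathcal M_P\ge0$, and the point $\omega$ of
$\varphi_P$ lies in $\Las_r$. By~\eqref{eq:gauge},
$|\omega_i-\pi(\{i\})|\le2q+p$. Hence $\omega_1=1-o(1)$ and
$\|\omega\|_1\le n^{\beta/2+5\eps}$. This proves Th.~\ref{th:main}(b).

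\section{Proof of Theorem~\ref{th:error}}
\label{sec:error}

Th.~\ref{th:main}, applied with $\eps/3$, gives a point with
$w_{\mathrm p}(\omega)\le9n^{\beta+2\eps/3}$. By~\eqref{eq:pair}, this point beats the
zero word with probability at least $\exp(-n^{\beta+\eps})$. Since $\Q_N$ and
$\Las_r$ look the same from every codeword, part~(a) follows.

For parts (b) and (c) it suffices to treat $\FP(\mH)$ and the zero word. Let
$\omega\in\FP(\mH)$ be nonzero, and let $\Sigma(k)$ be the sum of its $k$ largest
entries. We show that for each fixed $0<\kappa<\beta/2$,
\begin{equation}\label{eq:spread}
 \Sigma(k)\le K_\kappa\,(k/n)^\kappa\,\|\omega\|_1\qquad(1\le k\le n).
\end{equation}
The argument passes from one scale to the next by expansion, as is done for real
null spaces in~\cite{GLR,GMM}.

By Prop.~\ref{prop:graph}(i), for each small $\eta'>0$ there is an $\alpha'>0$ such
that $|\nbr(\Lambda)|\ge(a-\eta')|\Lambda|$ for all sets $\Lambda$ of at most
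$\alpha'n$ variables. At each check, mark one edge leading to a largest entry of
$\omega$. In the fundamental polytope, the entry on the marked edge is at most the
sum of the entries on the other $b$ edges. Let $Dk\le\alpha'n$, and let $Y$ consist
of the $ak$ checks with the largest marked entries.

Consider a level set $\Lambda=\{i:\omega_i>t\}$. Exactly $|\nbr(\Lambda)|$ marked edges
end in $\Lambda$. So at least $(a-\eta')\min(k,|\Lambda|)$ marked edges of $Y$ end in
$\Lambda$. The set $Y$ has $Dk$ unmarked edges. If $|\Lambda|\le Dk$, at most
$\dv|\Lambda|-|\nbr(\Lambda)|\le(1+\eta')|\Lambda|$ unmarked edges end in $\Lambda$. So at
most $(1+\eta')\min(Dk,|\Lambda|)$ unmarked edges of $Y$ end in $\Lambda$. Integrating
over $t>0$ gives
\[
 (a-\eta')\,\Sigma(k)\le(1+\eta')\,\Sigma(Dk).
\]
As $a=D^{\beta/2}$, we can choose $\eta'$ with $(a-\eta')/(1+\eta')\ge D^\kappa$.
Iteration then proves~\eqref{eq:spread}.

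Since $\kappa<1/2$, we get
$\|\omega\|_2^2\le\sum_k(\Sigma(k)/k)^2=O(n^{-2\kappa})\|\omega\|_1^2$. This is the
pseudo-weight bound in~(b).

Next let $u=n^{2\kappa}/\log n$. By a union bound, except with probability
$ne^{-u}$, we have for every $k$ and every set $I$ of size at most $k$
\[
 -\sum_{i\in I}Z_i\le\sigma\sqrt{2k\,(k\log(en/k)+u)} .
\]
Group the entries of $\omega$ by rank into the blocks $[k,2k)$, $k=1,2,4,\ldots$.
The entries in block $k$ are at most $\Sigma(k)/k$, so
\[
 -\langle Z,\omega\rangle\le\sigma\sum_{k=1,2,4,\ldots}\Sigma(k)\sqrt{2\log(en/k)}
 +\sigma\sum_{k=1,2,4,\ldots}\Sigma(k)\sqrt{2u/k}.
\]
By~\eqref{eq:spread} with exponent $\beta/4$, the first term is at most
$K'\sigma\|\omega\|_1$, where $K'$ depends only on the degrees.
By~\eqref{eq:spread} with exponent $\kappa$, the second is $o(1)\|\omega\|_1$. Thus
for $\sigma<\sigma_0\triangleq1/K'$ we have $\langle\lambda,\omega\rangle>0$ for all
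pseudo-codewords at once. Taking $\kappa$ close to $\beta/2$ proves~(b).

Finally, let $\lambda'$ be the thresholded LLR vector and let $k$ count its entries
below $1/2$. Then
$\langle\lambda',\omega\rangle\ge\frac12\|\omega\|_1-(W+\frac12)\Sigma(k)$.
By~\eqref{eq:spread}, this is positive whenever $k/n$ is below a constant that
depends on $W$ and the degrees. For small $\sigma$, the Chernoff bound shows that
this fails with probability $\exp(-\Omega(n))$. This proves~(c).

\section*{Appendix: Proof of Proposition~\ref{prop:graph}}

We match the $\dv n$ variable sockets to the check sockets uniformly at random. The
resulting graph is simple with probability bounded away from zero, so it suffices
to work in this model.

(i) Let $k=\lfloor\eta v\rfloor+1$. For $v\le n/2$, the expected number of sets of
$v$ nodes that span at least $v+k$ edges is at most
\[
 (K_1n/v)^v(K_1v/n)^{v+k}\le K_2^v(v/n)^k
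 \le(v/n)^{1/2}\big(K_2(v/n)^{\eta/2}\big)^v
\]
for constants $K_1,K_2$. For small $\alpha$, the sum over $v\le\alpha n$ is $o(1)$.

(ii) Let $\alpha_0$ be a small constant. First suppose $|Y|\le\alpha_0m$. Let $e$
count the edges from $Y$ to variables with at least two neighbors in $Y$. By~(i)
with $\eta=1/5$, we have $e\le\frac65(|Y|+e/2)$, so $e\le3|Y|$. Hence
$|\partial Y|\ge(\dc-3)|Y|\ge|Y|$.

If $|Y|\ge(1-\alpha_0)m$, let $Y^c$ be the complement of $Y$. For even $\dv$ we have
$\partial Y=\partial Y^c$, which is the previous case. For odd $\dv$ we have
$|\partial Y|=n-|\partial Y^c|\ge n/2$.

Now let $|Y|=ym$ with $\alpha_0\le y\le1-\alpha_0$, and let $h$ be the binary entropy
function. The variable sockets joined to $Y$ form a uniformly random set of size
$y\dv n$. Consider those sets of this size that are odd at no more than $\alpha n$
variables. Such a set is determined by its odd variables and its trace on the
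first $\dv-1$ sockets of every variable. A uniformly chosen one contains each
socket with probability $y$. By subadditivity of entropy, there are at most
$2^{nh(\alpha)+(\dv-1)nh(y)}$ of them. So the expected number of such $Y$ with
$|\partial Y|\le\alpha n$ is at most
$n^{O(1)}2^{n(h(\alpha)-(1-\dv/\dc)h(y))}$. This is exponentially small if $\alpha$ is
small enough.

(iii) The statement about variable $1$ holds because the ball has $O(n^{1/8})$
nodes, so that exposing it closes a cycle with probability $o(1)$.

Suppose that the union of all walks of length at most $\ell=O(\log n)$ between two
nodes has cycle rank at least $g$. Add these walks one by one and edge by edge,
and stop when the rank reaches $g$. Every walk after the first that adds an edge
raises the rank, since it cannot backtrack. We obtain a connected graph of rank
$g$ with $e\le(g+1)\ell$ edges and at most two leaves. It is a subdivision of a
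multigraph with $O(g)$ edges, so it has one of $(\log n)^{O(g)}$ shapes. For fixed
$g$, each shape has $O(n^{1-g}D^{e/2})$ expected copies. Indeed, each edge
contributes a factor of about $1/(\dv n)$, a variable of degree two contributes
$a\dv n$, a check of degree two contributes $b\dv n$, and each of the $O(g)$ other
nodes contributes $O(n)$. So such a union exists with probability at most
\[
 (\log n)^{O(g)}\,n^{1-g}\,D^{(g+1)\ell/2}.
\]
This is $o(1)$ for $g=\lceil2/\eps\rceil$ and $\ell=2T+1$. It is also $o(1)$ for $g=2$
and $\ell=\ell_0\triangleq\lfloor\frac12\log_Dn\rfloor$.

Hence, w.h.p., the walks of length at most $2T+1$ between any two nodes together
visit $O(\log n)$ nodes. Moreover, the walks of length at most $\ell_0$ between any
two nodes lie in a graph with at most one cycle, so there are $O(\log n)$ of them.
Cutting a walk of length at most $2T+1$ into $O(1)$ pieces of length at most
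$\ell_0$ now gives $M=(\log n)^{O(1)}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear
programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, pp.~954--972, 2005.

\bibitem{KV03} R.~Koetter and P.~O. Vontobel, ``Graph covers and iterative
decoding of finite-length codes,'' in \emph{Proc. 3rd Int. Symp. on Turbo Codes
and Related Topics}, 2003, pp.~75--82.

\bibitem{VK05} P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and
finite-length analysis of message-passing iterative decoding of LDPC codes,''
arXiv:cs/0512078.

\bibitem{FKV} J.~Feldman, R.~Koetter, and P.~O. Vontobel, ``The benefit of
thresholding in LP decoding of LDPC codes,'' in \emph{Proc. ISIT}, 2005,
arXiv:cs/0508014.

\bibitem{BG} D.~Burshtein and I.~Goldenberg, ``Improved linear programming
decoding of LDPC codes and bounds on the minimum and fractional distance,''
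\emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Forney} G.~D. Forney, Jr., ``Codes on graphs: normal realizations,''
\emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.

\bibitem{BA} L.~Bazzi and H.~Audah, ``Impact of redundant checks on the LP
decoding thresholds of LDPC codes,'' arXiv:1411.7554.

\bibitem{GL} B.~Ghazi and E.~Lee, ``LP/SDP hierarchy lower bounds for decoding
random LDPC codes,'' arXiv:1410.4241.

\bibitem{ZSF} J.~Zumbr\"agel, V.~Skachek, and M.~F. Flanagan, ``On the
pseudocodeword redundancy of binary linear codes,'' arXiv:1103.3641.

\bibitem{Lasserre} J.~B. Lasserre, ``An explicit exact SDP relaxation for
nonlinear 0-1 programs,'' in \emph{Proc. IPCO}, 2001.

\bibitem{SA} H.~D. Sherali and W.~P. Adams, ``A hierarchy of relaxations between
the continuous and convex hull representations for zero-one programming
problems,'' \emph{SIAM J. Discrete Math.}, vol.~3, 1990.

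\bibitem{Wiberg} N.~Wiberg, \emph{Codes and Decoding on General Graphs}, Ph.D.
thesis, Link\"oping University, 1996.

\bibitem{KV06} R.~Koetter and P.~O. Vontobel, ``On the block error probability of
LP decoding of LDPC codes,'' arXiv:cs/0602086.

\bibitem{ADS} S.~Arora, C.~Daskalakis, and D.~Steurer, ``Message-passing
algorithms and improved LP decoding,'' in \emph{Proc. STOC}, 2009.

\bibitem{CMM} M.~Charikar, K.~Makarychev, and Y.~Makarychev, ``Integrality gaps
for Sherali--Adams relaxations,'' in \emph{Proc. STOC}, 2009.

\bibitem{Schoenberg} I.~J. Schoenberg, ``Metric spaces and positive definite
functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~44, 1938.

\bibitem{ST} H.~M. Stark and A.~A. Terras, ``Zeta functions of finite graphs and
coverings,'' \emph{Adv. Math.}, vol.~121, 1996.

\bibitem{Hayes} T.~P. Hayes, ``A simple condition implying rapid mixing of
single-site dynamics on spin systems,'' in \emph{Proc. FOCS}, 2006.

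\bibitem{Grigoriev} D.~Grigoriev, ``Linear lower bound on degrees of
Positivstellensatz calculus proofs for the parity,'' \emph{Theoret. Comput.
Sci.}, vol.~259, 2001.

\bibitem{Schoenebeck} G.~Schoenebeck, ``Linear level Lasserre lower bounds for
certain $k$-CSPs,'' in \emph{Proc. FOCS}, 2008.

\bibitem{RS} P.~Raghavendra and D.~Steurer, ``Integrality gaps for strong SDP
relaxations of unique games,'' in \emph{Proc. FOCS}, 2009.

\bibitem{GLR} V.~Guruswami, J.~R. Lee, and A.~Razborov, ``Almost Euclidean
subspaces of $\ell_1^N$ via expander codes,'' \emph{Combinatorica}, vol.~30, 2010.

\bibitem{GMM} V.~Guruswami, P.~Manohar, and J.~Mosheiff, ``$\ell_p$-spread and
restricted isometry properties of random sparse biregular matrices,'' in
\emph{Proc. CCC}, 2022.

\end{thebibliography}

\end{document}
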